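# Existence of max-plus dual space fundamental solutions for operator differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dower and McEneaney constructed a max-plus dual space fundamental solution for operator differential Riccati equations on a short horizon, assuming that a particular solution exceeds its own initial value by a coercive operator. That assumption is removed here. For every $C_0$-semigroup on a Hilbert space, bounded control operator, and bounded self-adjoint weight, continuous quadratic dual kernels are constructed on a dense subspace with a stronger Hilbert norm. They represent the solution from every bounded self-adjoint initial condition throughout its maximal interval of existence, and they determine that interval. If the system is exponentially stabilizable, the kernels satisfy a one-parameter semigroup law with respect to a fixed quadratic basis chosen below the initial condition. In general, the basis is dilated by $e^{2\omega t}$, where $\omega\ge0$ is any rate at which the shifted system is stabilizable, and the semigroup law tracks this dilation. Converse results show that the dilation and the change of norm cannot be avoided in general. The construction also covers well-posed systems with unbounded control and observation, with solutions understood as value operators.

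## 1. Introduction

This paper establishes the existence of max-plus dual space fundamental solutions for the operator differential Riccati equation

$$\dot P(t)=A'P(t)+P(t)A+P(t)\,\sigma\sigma'P(t)+C. \tag{1.1}$$

Here $A$ generates a $C_0$-semigroup on a real Hilbert space $X$, the control operator $\sigma$ acts on a second Hilbert space $W$, and $C$ is self-adjoint. Solutions of (1.1) are Hessians of value functionals of an optimal control problem whose dynamic programming operator is max-plus linear. A dual space fundamental solution expands the terminal payoff in quadratics with a common Hessian $M$. It then propagates the coefficients by a max-plus integral operator that does not depend on the payoff. This idea is due to McEneaney [12], building on [9].

The Hilbert space theory was developed by Dower and McEneaney [6, Theorems 3.6 and 3.9]. They take $A$ boundedly invertible, $\sigma$ bounded, and $C$ bounded and nonnegative. They also assume that there is a bounded self-adjoint $M$ for which the solution with $P(0)=M$ satisfies

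$$P(t)-M\ \text{ is coercive for all sufficiently small } t>0. \tag{1.2}$$

Their representation then holds for initial data $\widetilde M$ with $\widetilde M-M$ coercive, on a horizon supplied by a contraction estimate. The existence of $M$ is not addressed. The related constructions of Deshpande [5] and of Dower and Zhang [7] are finite dimensional and assume controllability, and the discrete time theory [18] again assumes an analogue of (1.2). Condition (1.2) is a real restriction. Section 4.5 shows that no $M$ satisfies it for an undamped infinite dimensional system with finitely many bounded actuators and sensors, or for certain stable parabolic systems.

For bounded $\sigma$ and $C$, the following improvements of [6] are proved.

1. **A basis always exists** (Theorem 3.7). No invertibility, sign, or coercivity hypothesis is needed, and every initial condition is represented up to its escape time. The basis is defined on a dense subspace of $X$ and is dilated by $e^{2\omega t}$. One may take $\omega=0$ if $(A,\sigma)$ is exponentially stabilizable.
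2. **The admissible bases are characterized** (Theorems 3.2 and 3.3, Proposition 3.4). A fixed bounded $M$ gives a dual space representation, with a kernel that may take the value $-\infty$, if and only if it satisfies an algebraic Riccati inequality. The representation then holds for all payoffs that are semiconvex with respect to $M$.
3. **The construction is sharp** (Theorem 3.9, Corollary 3.10). Its key estimate holds at rate $\omega$ if and only if $(A-\omega I,\sigma)$ is stabilizable. Condition (1.2) can be met below every initial condition, for every $C$, if and only if $(A,\sigma)$ is stabilizable and $e^{At}$ is similar to a quasi-contraction semigroup.

Theorems 3.2, 3.3 and 3.7 are proved more generally for well-posed linear systems, which admit boundary control and observation.

The basis is the sum of two costs. One is a discounted minimum energy for reaching a state from the past, and the other is an optimal regulation cost for the future. Both come from dissipativity theory [17], where unbounded storage functions are familiar [2]. Invariance of reachable spaces with their minimum energy norms is studied in [1, 8], and the relation between coercive quadratic Lyapunov functions and similarity to contractions is discussed in [13]. Time dependent bases occur in [5], and single-time tests for finite escape occur in finite dimensions in [5, 7]. The operator formulas (2.8) and (4.1) are the classical ones of Redheffer [14] and Lainiotis [10]. The contribution here is the construction of a basis for every system, together with the conditions that determine when a simpler basis suffices.

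Section 2 relates (1.1) to optimal control. Section 3 constructs the fundamental solution and proves the converse results. Section 4 gives a solution procedure and two examples, and Section 5 concludes. Two supporting arguments are placed in the appendices.

## 2. Operator differential Riccati equation

### 2.1. Riccati equation and dynamics

The bounded self-adjoint operators on a Hilbert space $X$ are denoted by $\Sigma(X)$, and $G\gg0$ means that $G$ is coercive. A prime denotes the adjoint with respect to the spaces between which an operator acts.

The *bounded case* is that in which $\sigma\in\mathcal L(W;X)$ and $C\in\Sigma(X)$. In this case, a mild solution of (1.1) is a strongly continuous $\Sigma(X)$-valued function satisfying

$$P(t)x=e^{A't}P(0)e^{At}x+\int_0^te^{A'(t-s)}\big[P(s)\sigma\sigma'P(s)+C\big]e^{A(t-s)}x\,ds \tag{2.1}$$

for all $x\in X$. The associated dynamics are

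$$\xi(t)=e^{At}x+\int_0^te^{A(t-s)}\sigma w(s)\,ds. \tag{2.2}$$

Write $U_t\doteq L^2([0,t];W)$. The following standing assumption is the usual notion of a well-posed linear system [16].

**Assumption 2.1.** The operator $A$ generates a $C_0$-semigroup on $X$, and $\sigma$ is bounded from $W$ into the extrapolation space $X_{-1}$. Each initial state $x\in X$ and locally square integrable input $w$ determine a trajectory $(w,\xi,\eta)$, where $\xi$ is given by (2.2) and the output $\eta$ takes values in a Hilbert space $Y$. For each $t>0$, the map $(x,w)\mapsto(\xi,\eta)$ is linear and bounded from $X\times U_t$ to $C([0,t];X)\times L^2([0,t];Y)$. Left shifts and concatenations of trajectories are trajectories. The weight $C$ belongs to $\Sigma(Y)$.

In the bounded case, Assumption 2.1 holds for every generator $A$, with $Y=X$ and $\eta=\xi$. The running payoff is

$$I_t(x;w)\doteq\tfrac12\int_0^t\big(\langle\eta(s),C\eta(s)\rangle-\|w(s)\|^2\big)\,ds.$$

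### 2.2. Optimal control problem

The basis will in general be defined on a subspace of $X$ of the following kind.

**Definition 2.2.** A *carrier* is a Hilbert space $Z$, with a continuous dense embedding $\iota:Z\to X$, such that

- (a) for each $t>0$, the map $(x,w)\mapsto\xi(t)$ is bounded from $Z\times U_t$ to $Z$; and
- (b) $e^{At}X\subset Z$ for some $t\ge0$.

The space $X$ is itself a carrier. Given a carrier $Z$ and a functional $\phi:Z\to[-\infty,\infty]$, define

$$(\mathcal S_t\phi)(x)\doteq\sup_{w\in U_t}\big\{I_t(x;w)+\phi(\xi(t))\big\},\qquad x\in Z. \tag{2.3}$$

Concatenation of inputs gives $\mathcal S_{t+s}=\mathcal S_s\mathcal S_t$. Moreover, $\mathcal S_t$ commutes with arbitrary suprema and with the addition of constants. For $M\in\Sigma(Z)$ and $x,p\in Z$, set

$$q_M(x)\doteq\tfrac12\langle x,Mx\rangle_Z,\qquad \psi_M(x,p)\doteq q_M(x)+\langle x,p\rangle_Z,\qquad J_t^M(x;w)\doteq I_t(x;w)+q_M(\xi(t)). \tag{2.4}$$

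Define $H_t^M\in\Sigma(U_t)$ by $\langle w,H_t^Mw\rangle=-2J_t^M(0;w)$. A horizon $t>0$ is called *regular for $M$* if $H_t^M\gg0$.

**Lemma 2.3.** *If $t$ is regular for $M$, there are $P,R\in\Sigma(Z)$, with $R\ge0$, and $Q\in\mathcal L(Z)$ such that*

$$(\mathcal S_t\psi_M(\cdot,p))(x)=\tfrac12\langle x,Px\rangle_Z+\langle x,Qp\rangle_Z+\tfrac12\langle p,Rp\rangle_Z\qquad\text{for all }x,p\in Z. \tag{2.5}$$

*Proof.* Put $H\doteq H_t^M$. Completing the square in $w$ gives $F\in\mathcal L(Z;U_t)$ and $P\in\Sigma(Z)$ with

$$J_t^M(x;w)=q_P(x)-\tfrac12\langle w-Fx,H(w-Fx)\rangle. \tag{2.6}$$

Let $Lw\in Z$ be the terminal state produced by $(0,w)$, and let $Q'x$ be the one produced by $(x,Fx)$. With $v\doteq w-Fx$, the terminal state produced by $(x,w)$ is $Q'x+Lv$. Adding $\langle Q'x+Lv,p\rangle_Z$ to (2.6) and maximizing over $v$ yields (2.5) with $R=LH^{-1}L'$. ∎

The operators $(P,Q,R)=(P_t^M,Q_t^M,R_t^M)$ are called the *triple* of $(M,t)$, and $P_t^M$ is called the *value operator*.

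**Lemma 2.4.** *Let $M\in\Sigma(Z)$ and $s,t>0$.*

*(i) If $t$ is regular for $M$, it is regular for every $\widehat M\le M$.*

*(ii) The horizon $t+s$ is regular for $M$ if and only if $t$ is regular for $M$ and $s$ is regular for $P_t^M$.*

*(iii) Let $t$ be regular for $M$, with triple $(P,Q,R)$, and let $G\ge0$. Then $t$ is regular for $M+G$ if and only if*

$$\|G^{1/2}RG^{1/2}\|<1. \tag{2.7}$$

*(iv) Let $t$ be regular for both $M$ and $M+G$, where $G\in\Sigma(Z)$ has any sign, and let $(P,Q,R)$ be the triple of $(M,t)$. Then $\Delta\doteq(I-GR)^{-1}$ exists in $\mathcal L(Z)$, and the triple of $(M+G,t)$ is*

$$(P+Q\Delta GQ',\ \ Q\Delta,\ \ R\Delta). \tag{2.8}$$

*Proof.* In the notation of the previous proof, $H_t^{M+G}=H-L'GL$. This gives (i).

For (ii), split $w\in U_{t+s}$ into $w_1\in U_s$ followed by $w_2\in U_t$. Taking $w_1=0$ shows that $H_{t+s}^M\ge\varepsilon I$ implies $H_t^M\ge\varepsilon I$. If $t$ is regular for $M$, with $P=P_t^M$, then (2.6) gives

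$$\langle w,H_{t+s}^Mw\rangle=\langle w_1,H_s^{P}w_1\rangle+\langle v,H_t^Mv\rangle,\qquad v\doteq w_2-F\xi(s).$$

Here $\xi(s)$ is a bounded linear function of $w_1$, so $(w_1,w_2)\mapsto(w_1,v)$ is an isomorphism. This proves (ii).

For (iii), put $\Theta\doteq G^{1/2}LH^{-1/2}$. Then $H-L'GL=H^{1/2}(I-\Theta'\Theta)H^{1/2}$ and $\Theta\Theta'=G^{1/2}RG^{1/2}$.

For (iv), the operator $I-(H^{-1}L')(GL)$ is invertible, and hence so is $I-(GL)(H^{-1}L')=I-GR$. With $\zeta\doteq Q'x+Lv$, the functional to be maximized over $v$ is

$$q_P(x)-\tfrac12\langle v,Hv\rangle+q_G(\zeta)+\langle\zeta,p\rangle_Z .$$

At its maximizer, $Hv=L'r$ with $r\doteq G\zeta+p$. Therefore $\zeta=Q'x+Rr$ and $r=\Delta(GQ'x+p)$. The gradients of the maximum with respect to $x$ and $p$ are $Px+Qr$ and $\zeta$. Comparison with (2.5) gives (2.8). ∎

### 2.3. Horizon of existence of solutions

The next statement is a form of the standard link between uniform concavity and Riccati equations. A proof is included in Appendix A.

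**Theorem 2.5.** *In the bounded case, let $\widetilde M\in\Sigma(X)$ and $t>0$. The mild solution $\widetilde P$ of (1.1) with $\widetilde P(0)=\widetilde M$ exists on $[0,t]$ if and only if $t$ is regular for $\widetilde M$. In that event, $\widetilde P(t)=P_t^{\widetilde M}$.*

Outside the bounded case, the solution from $\widetilde M\in\Sigma(X)$ is *defined* to be the value operator $\widetilde P(t)\doteq P_t^{\widetilde M}$, on the horizons that are regular for $\widetilde M$.

For any carrier $Z$, the payoffs defined by $\widetilde M$ and by $\iota'\widetilde M\iota\in\Sigma(Z)$ agree on $Z\times U_t$. The two operators therefore have the same regular horizons, and

$$P_t^{\iota'\widetilde M\iota}=\iota'\widetilde P(t)\,\iota. \tag{2.9}$$

As $Z$ is dense in $X$, the right-hand side determines $\widetilde P(t)$.

## 3. Max-plus dual space fundamental solution semigroup

Fix a rate $\omega\ge0$, and write $M_t\doteq e^{2\omega t}M$. The setting of [6] corresponds to $Z=X$ and $\omega=0$. In sums of extended real numbers, $-\infty$ is absorbing, and $\sup\emptyset=-\infty$.

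### 3.1. Max-plus dual space representation

For a carrier $Z$ and $M\in\Sigma(Z)$, define the semiconvex dual operator and its inverse by

$$(\mathcal D_M\phi)(p)\doteq\inf_{x\in Z}\{\phi(x)-\psi_M(x,p)\},\qquad (\mathcal D_M^{-1}a)(x)\doteq\sup_{p\in Z}\{\psi_M(x,p)+a(p)\}.$$

The basis in [6] is $q_M(x-z)=\psi_M(x,-Mz)+q_M(z)$. It is equivalent to $\psi_M$ when $M$ is invertible, while $\psi_M$ also gives a valid duality when $M$ is singular.

Let $\mathscr S_M$ be the set of $\phi$ for which $\phi-q_M$ is proper, convex, and lower semicontinuous. The Fenchel–Moreau theorem [15, Theorem 5] gives

$$\mathcal D_M^{-1}\mathcal D_M\phi=\phi,\qquad \mathcal D_M\mathcal D_M^{-1}a=a, \tag{3.1}$$

whenever $\phi\in\mathscr S_M$ and $-a$ is proper, convex, and lower semicontinuous.

**Lemma 3.1.** *Let $\phi=\psi_{M+G}(\cdot,r)+\alpha$, with $G\in\Sigma(Z)$, $r\in Z$, and $\alpha\in\mathbb R$. If $G\ge0$, then*

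$$(\mathcal D_M\phi)(p)=\alpha+\sup\big\{-\tfrac12\|u\|_Z^2:\ p=r+G^{1/2}u\big\}. \tag{3.2}$$

*Otherwise, $\mathcal D_M\phi\equiv-\infty$.*

*Proof.* If $\langle x,Gx\rangle_Z<0$ for some $x$, the infimum along the line through $x$ is $-\infty$. If $G\ge0$, let $a(p)$ be the right-hand side of (3.2). Maximizing over $u$ shows that $\mathcal D_M^{-1}a=\phi$. Lemma B.1 and (3.1) then give $a=\mathcal D_M\phi$. ∎

For $t$ regular for $M$, define

$$E_t^M\doteq P_t^M-M_t,\qquad B_t^M(y,p)\doteq\big(\mathcal D_{M_t}\mathcal S_t\psi_M(\cdot,p)\big)(y),$$

and let $\mathcal B_t^M$ be the max-plus integral operator

$$(\mathcal B_t^Ma)(y)\doteq\sup_{p\in Z}\{B_t^M(y,p)+a(p)\}.$$

Abbreviate $E_t^M$ to $E$, and let $(P,Q,R)$ be the triple of $(M,t)$. If $E\ge0$, then (2.5) and Lemma 3.1 give

$$B_t^M(y,p)=\tfrac12\langle p,Rp\rangle_Z+\sup\big\{-\tfrac12\|v\|_Z^2:\ y=Qp+E^{1/2}v\big\}. \tag{3.3}$$

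This kernel is finite everywhere exactly when $E^{1/2}$ is surjective, that is, when $E\gg0$. In that case,

$$B_t^M(y,p)=\tfrac12\langle p,Rp\rangle_Z-\tfrac12\big\langle y-Qp,\,E^{-1}(y-Qp)\big\rangle_Z. \tag{3.4}$$

Thus (1.2) expresses finiteness of the kernel. The representation itself needs less.

**Theorem 3.2.** *Let $t$ be regular for $M\in\Sigma(Z)$.*

*(i) If $E_t^M\ge0$, then*

$$\mathcal S_t\phi=\mathcal D_{M_t}^{-1}\,\mathcal B_t^M\,\mathcal D_M\phi\qquad\text{for all }\phi\in\mathscr S_M. \tag{3.5}$$

*(ii) Suppose that $E_t^M\ge0$, that $\phi$ is as in Lemma 3.1 with $G\ge0$, and that $t$ is regular for $M+G$. Then $\mathcal B_t^M\mathcal D_M\phi=\mathcal D_{M_t}\mathcal S_t\phi$.*

*(iii) If $E_t^M\not\ge0$, then for all small $\varepsilon>0$ the functional $\mathcal S_tq_{M+\varepsilon I}$ lies outside the range of $\mathcal D_{M_t}^{-1}$. Hence no operator can take the place of $\mathcal B_t^M$ in (3.5).*

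*Proof.* (i) Put $a\doteq\mathcal D_M\phi$. By (2.5), $\mathcal S_t\psi_M(\cdot,p)\in\mathscr S_{M_t}$ for every $p$. Applying (3.1) twice and exchanging suprema,

$$\mathcal S_t\phi=\sup_p\{\mathcal S_t\psi_M(\cdot,p)+a(p)\}=\sup_{p,y}\{\psi_{M_t}(\cdot,y)+B_t^M(y,p)+a(p)\}=\mathcal D_{M_t}^{-1}\mathcal B_t^Ma.$$

(ii) By (3.2) and (3.3), $(\mathcal B_t^M\mathcal D_M\phi)(y)$ is the supremum of

$$\alpha-\tfrac12\|u\|_Z^2-\tfrac12\|v\|_Z^2+q_R(r+G^{1/2}u)$$

over all $(u,v)$ with $y=Q(r+G^{1/2}u)+E^{1/2}v$. By (2.7), the negative of the quadratic part of this functional is coercive. Lemma B.1 shows that $-\mathcal B_t^M\mathcal D_M\phi$ is proper, convex, and lower semicontinuous. Now apply $\mathcal D_{M_t}$ to (3.5) and use (3.1).

(iii) By Lemma 2.4, $t$ is regular for $M+\varepsilon I$ when $\varepsilon$ is small, and $P_t^{M+\varepsilon I}\to P_t^M$ in norm as $\varepsilon\to0$. Hence $\mathcal S_tq_{M+\varepsilon I}-q_{M_t}$ is a nonconvex quadratic for small $\varepsilon$. In contrast, $\mathcal D_{M_t}^{-1}a-q_{M_t}$ is always a supremum of affine functionals. ∎

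### 3.2. Fundamental solution semigroup

The semigroup law holds for the kernels themselves, and therefore for arbitrary dual functionals.

**Theorem 3.3.** *Let $t+s$ be regular for $M$, and suppose that $E_t^M\ge0$. Then $s$ is regular for $M_t$. If also $E_s^{M_t}\ge0$, then for all $y,p\in Z$ and all $a:Z\to[-\infty,\infty]$,*

$$B_{t+s}^M(y,p)=\sup_{r\in Z}\{B_s^{M_t}(y,r)+B_t^M(r,p)\},\qquad \mathcal B_{t+s}^Ma=\mathcal B_s^{M_t}\mathcal B_t^Ma. \tag{3.6}$$

*Proof.* By Lemma 2.4(ii), $s$ is regular for $P_t^M=M_t+E_t^M$. By Lemma 2.4(i), it is then regular for $M_t$.

Fix $p$, and put $\phi\doteq\mathcal S_t\psi_M(\cdot,p)$. By (2.5), Theorem 3.2(ii) applies to $\phi$ with basis $M_t$, horizon $s$, and $G=E_t^M$. Since $\mathcal D_{M_t}\phi=B_t^M(\cdot,p)$, it gives

$$\mathcal B_s^{M_t}B_t^M(\cdot,p)=\mathcal D_{M_{t+s}}\mathcal S_s\phi=B_{t+s}^M(\cdot,p).$$

This is the first identity. The second follows by exchanging suprema. ∎

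For $\omega=0$, (3.6) is a one-parameter semigroup law on the regular horizons. For $\omega>0$, it is the semigroup law for the maps $(M,a)\mapsto(M_t,\mathcal B_t^Ma)$, which carry the basis along with the dual functional.

In the bounded case, the hypotheses on a fixed basis $M\in\Sigma(X)$ can be checked without solving (1.1). For $x\in\operatorname{dom}(A)$, define

$$\Gamma_M(x)\doteq2\langle Ax,Mx\rangle+\|\sigma'Mx\|^2+\langle x,Cx\rangle.$$

By (2.1) and Theorem 2.5,

$$\lim_{t\downarrow0}t^{-1}\langle x,(P_t^M-M)x\rangle=\Gamma_M(x). \tag{3.7}$$

**Proposition 3.4.** *In the bounded case, let $M\in\Sigma(X)$. If $P_t^M\ge M$ for all small $t$, then $\Gamma_M\ge0$ on $\operatorname{dom}(A)$. Conversely, if $\Gamma_M\ge0$ on $\operatorname{dom}(A)$, then $P_t^M\ge M$ for every $t$ regular for $M$.*

*Proof.* The first claim follows from (3.7). For the second, take $x\in\operatorname{dom}(A)$ and apply the feedback $w=\sigma'M\xi$. The closed loop generator $A+\sigma\sigma'M$ has domain $\operatorname{dom}(A)$, so $\xi$ is a classical solution. Differentiating $\langle\xi,M\xi\rangle$ gives

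$$2J_t^M(x;w)-\langle x,Mx\rangle=\int_0^t\Gamma_M(\xi(s))\,ds\ge0.$$

The claim follows by density of $\operatorname{dom}(A)$. ∎

### 3.3. Construction of a basis

Along a trajectory, write $\ell(s)\doteq\|w(s)\|^2+\|\xi(s)\|^2+\|\eta(s)\|^2$. Let $\Omega$ be the set of rates $\omega\ge0$ such that

$$V(x)\doteq\inf_w\int_0^\infty e^{-2\omega s}\ell(s)\,ds<\infty\qquad\text{for every }x\in X. \tag{3.8}$$

The set $\Omega$ is never empty. Indeed, for $w=0$, the integral of $\ell$ over $[n,n+1]$ is at most a constant times $\|e^{An}x\|^2$. So $\Omega$ contains every $\omega\ge0$ that exceeds the growth bound of $e^{At}$.

In the bounded case, (3.8) is the finite cost condition for $(A-\omega I,\sigma)$. It is classical that this is equivalent to exponential stabilizability of that pair [3, Part V], [4, Section 6.2].

The semigroup $e^{At}$ is *similar to a quasi-contraction semigroup* if there are $K\gg0$ in $\Sigma(X)$ and $\beta\ge0$ such that

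$$2\langle Ax,Kx\rangle\le\beta\langle x,Kx\rangle\qquad\text{for all }x\in\operatorname{dom}(A). \tag{3.9}$$

Not every semigroup has this property. The first lemma shows that a controlled version of it always holds on a suitable carrier.

**Lemma 3.5.** *There are a carrier $Z$, with squared norm $N$, and a constant $\mu\ge1$ such that every trajectory with $x\in Z$ satisfies*

$$N(\xi(t))\le e^{-t}N(x)+\mu^2\int_0^t\big(\|w(s)\|^2+\|\xi(s)\|^2\big)\,ds. \tag{3.10}$$

*In the bounded case, if (3.9) holds, one may take $Z=X$ with an equivalent norm.*

*Proof.* Choose $\mu\ge1$ such that $T(s)\doteq e^{(A-\mu I)s}$ satisfies $\|T(s)\|=O(e^{-s})$. Let $\mathscr U\doteq L^2([0,\infty),e^{-s}ds;\,W\times X)$, and define

$$\Lambda(v,u)\doteq\int_0^\infty T(s)[\sigma v(s)+u(s)]\,ds=\sum_{n\ge0}T(n)\int_0^1T(s)[\sigma v(n+s)+u(n+s)]\,ds.$$

By Assumption 2.1, the $n$th term has $X$-norm at most a constant times $e^{-n}e^{n/2}\|(v,u)\|_{\mathscr U}$. Hence $\Lambda\in\mathcal L(\mathscr U;X)$. Let $Z$ be the range of $\Lambda$, and put

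$$N(x)\doteq\min\{\|(v,u)\|_{\mathscr U}^2:\ \Lambda(v,u)=x\}.$$

Then $Z$ is isometric to $(\ker\Lambda)^\perp$, so it is a Hilbert space continuously embedded in $X$.

For $x\in X$ and $t>0$, let $u(s)\doteq t^{-1}e^{\mu s}e^{A(t-s)}x$ on $[0,t]$, and $u(s)\doteq0$ afterwards. Then $\Lambda(0,u)=e^{At}x$. Hence $e^{At}X\subset Z$ for all $t>0$, and $Z$ is dense.

Now let $x=\Lambda(v,u)$, with $(v,u)$ of minimal norm. Writing $A=(A-\mu I)+\mu I$ in (2.2) gives

$$\xi(t)=T(t)x+\int_0^tT(s)[\sigma w(t-s)+\mu\xi(t-s)]\,ds=\Lambda(\hat v,\hat u),$$

where

$$(\hat v,\hat u)(s)\doteq\begin{cases}\big(w(t-s),\ \mu\xi(t-s)\big),&s<t,\\ \big(v(s-t),\ u(s-t)\big),&s\ge t.\end{cases}$$

The part $s\ge t$ contributes $e^{-t}N(x)$ to $\|(\hat v,\hat u)\|_{\mathscr U}^2$. The part $s<t$ contributes at most the last term of (3.10). This proves (3.10), which also implies Definition 2.2(a).

Finally, suppose that (3.9) holds in the bounded case, and take instead $N(x)\doteq\langle x,Kx\rangle$. Along classical solutions,

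$$\tfrac{d}{dt}N(\xi)+N(\xi)\le(\beta+1)N(\xi)+2\langle\sigma w,K\xi\rangle\le\mu^2(\|w\|^2+\|\xi\|^2)$$

for $\mu$ large enough. Integration and density give (3.10). ∎

The second lemma supplies an input that pays for the integral in (3.10).

**Lemma 3.6.** *If $\omega\in\Omega$, then $V$ is a bounded nonnegative quadratic form on $X$. For each $x\in X$, there is an input such that*

$$V(\xi(t))+\int_0^t\ell(s)\,ds\le e^{2\omega t}V(x)\qquad\text{for all }t\ge0. \tag{3.11}$$

*Proof.* By Assumption 2.1, the trajectories of finite discounted cost form a Hilbert space, with squared norm $\|x\|^2+\int_0^\infty e^{-2\omega s}\ell(s)\,ds$. The map sending a trajectory to its initial state is bounded and, by (3.8), surjective. Its minimal norm right inverse is linear and bounded by the open mapping theorem. Hence $V$ is a bounded quadratic form, and the infimum in (3.8) is attained.

The tail of an optimal trajectory is a trajectory from $\xi(t)$. Therefore

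$$V(x)\ge\int_0^te^{-2\omega s}\ell(s)\,ds+e^{-2\omega t}V(\xi(t)).$$

As $\omega\ge0$, this implies (3.11). ∎

The main result follows by adding the two forms.

**Theorem 3.7.** *Let Assumption 2.1 hold, and fix any $\omega\in\Omega$. There are a carrier $Z$ and a constant $\kappa\in(0,1]$ such that the following assertions hold for every $c\ge1$, with $M\doteq-cI\in\Sigma(Z)$.*

*(i) For every $t$ regular for $M$,*

$$E_t^M\ge\kappa\,c\,(1-e^{-t})\,I. \tag{3.12}$$

*Consequently, $B_t^M$ is the continuous quadratic form (3.4), and the representation (3.5) holds.*

*(ii) The semigroup law (3.6) holds whenever $t+s$ is regular for $M$.*

*(iii) Let $\widetilde M\in\Sigma(X)$ satisfy $G\doteq\iota'\widetilde M\iota-M\ge0$, as is the case whenever $c\ge\|\iota\|^2\|\widetilde M\|$. Then $t$ is regular for $\widetilde M$ if and only if it is regular for $M$ and $\|G^{1/2}R_t^MG^{1/2}\|<1$. For every such $t$, with $\widetilde\psi(x)\doteq\frac12\langle x,\widetilde Mx\rangle$,*

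$$\tfrac12\langle x,\widetilde P(t)x\rangle=\big(\mathcal D_{M_t}^{-1}\,\mathcal B_t^M\,\mathcal D_M\widetilde\psi\big)(x)\qquad\text{for all }x\in Z. \tag{3.13}$$

*In the bounded case, the horizons in (iii) are exactly the positive times in the maximal interval of existence of the mild solution $\widetilde P$. If, in addition, $e^{At}$ is similar to a quasi-contraction semigroup, one may take $Z=X$ with an equivalent norm.*

*Proof.* Take $Z$, $N$, and $\mu$ from Lemma 3.5. Put $b\doteq\max(1,\|C\|)$ and $\lambda\doteq\mu^2+b$, and renorm $Z$ by

$$\|x\|_Z^2\doteq N(x)+\lambda V(x).$$

Since $V$ is bounded on $X$ and the embedding is continuous, this is an equivalent Hilbert norm. In particular, $N(x)\ge\kappa\|x\|_Z^2$ for some $\kappa\in(0,1]$.

Fix $x\in Z$, and use the input of Lemma 3.6. Adding (3.10) to $\lambda$ times (3.11) gives

$$\|\xi(t)\|_Z^2+b\int_0^t\ell(s)\,ds\le e^{-t}N(x)+\lambda e^{2\omega t}V(x).$$

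Also, $2I_t(x;w)\ge-b\int_0^t\ell(s)\,ds$. As $c\ge1$, it follows that

$$\begin{aligned}\langle x,P_t^Mx\rangle_Z&\ge2I_t(x;w)-c\|\xi(t)\|_Z^2\\&\ge-c\big[e^{-t}N(x)+\lambda e^{2\omega t}V(x)\big]\\&=\langle x,M_tx\rangle_Z+c\,(e^{2\omega t}-e^{-t})N(x).\end{aligned}$$

This proves (3.12). The rest of (i) follows from (3.4) and Theorem 3.2.

Since $M_t=-ce^{2\omega t}I$ and $ce^{2\omega t}\ge1$, assertion (i) also applies to $M_t$. Theorem 3.3 then gives (ii).

The criterion in (iii) follows from Lemma 2.4(i) and (iii). The restriction of $\widetilde\psi$ to $Z$ is $q_{M+G}\in\mathscr S_M$, so (3.13) follows from (3.5) and (2.9). The final two statements follow from Theorem 2.5 and Lemma 3.5. ∎

The carrier does not depend on the initial condition, and a single value of $c$ serves any bounded set of initial conditions. If $0\in\Omega$, the basis is fixed in time.

### 3.4. Necessity of the dilation and the change of norm

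This subsection concerns the bounded case. Put

$$m\doteq\sup_{s\in[0,1]}\|e^{As}\|,\qquad\gamma\doteq\max\Big(0,\ \sup_{\|x\|=1}\langle x,Cx\rangle\Big),$$

and fix $t_1\in(0,1]$ with $\gamma m^2\|\sigma\|^2t_1^2\le\frac12$. An operator $M\in\Sigma(Z)$ is said to have *depth* $k>0$ if $\langle x,Mx\rangle_Z\le-k\|x\|^2$ for all $x\in Z$. A basis must have depth $k$ in order to represent the initial condition $-kI$.

**Lemma 3.8.** *Let $Z$ be a carrier, let $M\in\Sigma(Z)$ have depth $k$, and let $t\in(0,t_1]$. Then $t$ is regular for $M$. If $P_t^M\ge\rho M$ for some $\rho>0$, then $\Omega$ contains every $\nu\ge0$ such that*

$$e^{2\nu t}>\hat\rho\doteq\rho+2\gamma m^2t/k.$$

*Proof.* Put $g(x)\doteq-\langle x,Mx\rangle_Z$. By (2.2), $\|\xi(s)\|^2\le2m^2\|x\|^2+2m^2\|\sigma\|^2s\|w\|_{U_t}^2$ for $s\le t$. Hence

$$2J_t^M(x;w)\le2\gamma m^2t\|x\|^2-\tfrac12\|w\|_{U_t}^2-g(\xi(t)).$$

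Taking $x=0$ proves regularity. For general $x\in Z$ and the maximizing input, the left-hand side is at least $-\rho g(x)$. Therefore

$$g(\xi(t))+\tfrac12\|w\|_{U_t}^2\le\hat\rho\,g(x).$$

Repeat this choice of input on successive intervals of length $t$. Then $k\|\xi(nt)\|^2\le\hat\rho^{\,n}g(x)$, and the input on $[nt,(n+1)t]$ has squared norm at most $2\hat\rho^{\,n+1}g(x)$. The integral of $\ell$ over that interval is thus $O(\hat\rho^{\,n})$, so the cost discounted at rate $\nu$ is finite.

By Definition 2.2(b), an arbitrary state in $X$ is first brought into $Z$ by the zero input. ∎

**Theorem 3.9.** *In the bounded case, fix $\omega\ge0$.*

*(i) There are a carrier and a constant $\kappa\in(0,1]$ for which assertion (i) of Theorem 3.7 holds for all $c\ge1$ if and only if $\omega\in\Omega$.*

*(ii) Suppose that for every $k>0$, some carrier admits an $M$ of depth $k$ with $E_t^M\ge0$ for all small $t$. Then $(\omega,\infty)\subset\Omega$.*

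*(iii) Suppose that $C\le0$, and that some carrier admits an $M\ll0$ with $E_t^M\gg0$ for all small $t$. Then $\omega\in\Omega$.*

*(iv) Suppose that some $M\ll0$ in $\Sigma(X)$ satisfies $E_t^M\ge0$ for all small $t$. Then $e^{At}$ is similar to a quasi-contraction semigroup.*

*Proof.* (i) Sufficiency is Theorem 3.7. For necessity, note that $M=-cI$ has depth $c/\|\iota\|^2$. At $t=t_1$, (3.12) states that $P_t^M\ge\rho M$ with $\rho=e^{2\omega t}-\kappa(1-e^{-t})>0$. For large $c$, it follows that $\hat\rho<e^{2\omega t}$, so Lemma 3.8 gives $\omega\in\Omega$.

(ii) Apply Lemma 3.8 with $\rho=e^{2\omega t}$. Then $\hat\rho\le e^{2(\omega+\gamma m^2/k)t}$, so every $\nu>\omega+\gamma m^2/k$ belongs to $\Omega$. Let $k\to\infty$.

(iii) Here $\gamma=0$, and $M$ has positive depth. Fix a small $t$, and choose $\varepsilon\in(0,1)$ with $E_t^M\ge-\varepsilon M$. Lemma 3.8 applies with $\hat\rho=\rho=e^{2\omega t}-\varepsilon$.

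(iv) By (3.7), $\Gamma_M(x)\ge2\omega\langle x,Mx\rangle$ on $\operatorname{dom}(A)$. With $K\doteq-M\gg0$, this reads

$$2\langle Ax,Kx\rangle\le\|\sigma'Kx\|^2+\langle x,Cx\rangle+2\omega\langle x,Kx\rangle,$$

which implies (3.9). ∎

This also determines when the hypothesis of [6] can be met for all data.

**Corollary 3.10.** *For bounded $\sigma$, the following are equivalent.*

*(a) For all $C,\widetilde M\in\Sigma(X)$, there is an $M\in\Sigma(X)$ with $\widetilde M-M\gg0$ that satisfies (1.2).*

*(b) Such an $M$ exists for $C=0$ and $\widetilde M=0$.*

*(c) The pair $(A,\sigma)$ is exponentially stabilizable, and $e^{At}$ is similar to a quasi-contraction semigroup.*

*Proof.* Clearly (a) implies (b). Theorem 3.9(iii) and (iv), with $\omega=0$, show that (b) implies (c). If (c) holds, apply Theorem 3.7 with $\omega=0$, $Z=X$, and $c$ large. Coercivity of a quadratic form is unaffected by passing to an equivalent norm, so (a) follows. ∎

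**Remark 3.11.** Take $X=\mathbb R$, $A=\sigma=0$, and $C=1$. Then $\Omega=(0,\infty)$, while $P_t^M-M=t$ for every $M$. Thus $\omega$ itself need not belong to $\Omega$ in Theorem 3.9(ii), and the sign condition in Theorem 3.9(iii) cannot be dropped.

## 4. Solving the operator differential Riccati equation

Theorem 3.7 extends the three-step procedure of [6] to arbitrary initial conditions and horizons. The resulting procedure either returns $\widetilde P(t)$ or shows that the solution does not exist on $[0,t]$.

### 4.1. Step 1 – Obtaining the kernel on a short horizon

Select $\omega\in\Omega$, the carrier $Z$ of Theorem 3.7, and $c\ge\max(1,\|\iota\|^2\|\widetilde M\|)$. Put $M=-cI$ and $\delta\doteq2^{-n}t$. In the bounded case, Lemma 3.8 shows that $\delta$ is regular for $M$ once $\delta\le t_1$. In general, if $\delta$ is not regular for $M$, then Lemma 2.4 shows that $t$ is not regular for $\widetilde M$. The triple of $(M,\delta)$ determines $B_\delta^M$ through (3.4).

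### 4.2. Step 2 – Doubling the horizon

Suppose that $\tau$ is regular for $M$, with triple $(P_1,Q_1,R_1)$, and put $E_1\doteq E_\tau^M$. Since $M_\tau\le M$, the horizon $\tau$ is also regular for $M_\tau$. The triple $(P_2,Q_2,R_2)$ of $(M_\tau,\tau)$ follows from (2.8) with $G=M_\tau-M$. When $\omega=0$, the two triples coincide.

By Lemma 2.4, $2\tau$ is regular for $M$ if and only if $\|E_1^{1/2}R_2E_1^{1/2}\|<1$. In that event, apply $\mathcal S_\tau$ to (2.5) and use (2.8) with $G=E_1$. With $\Delta\doteq(I-E_1R_2)^{-1}$, the triple of $(M,2\tau)$ is

$$\big(P_2+Q_2\Delta E_1Q_2',\ \ Q_2\Delta Q_1,\ \ R_1+Q_1'R_2\Delta Q_1\big). \tag{4.1}$$

The corresponding step in [6] uses a pseudo-inverse of the Hessian, with respect to $r$, of the functional maximized in (3.6). By (3.4), with $E_2\doteq E_\tau^{M_\tau}$, that Hessian is here

$$-(E_1^{-1}-R_2)-Q_2'E_2^{-1}Q_2\ll0.$$

It therefore has a bounded inverse, and no closed range hypothesis is needed.

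### 4.3. Step 3 – Obtaining the solution

Let $(P,Q,R)$ be the triple of $(M,t)$, and put $G\doteq\iota'\widetilde M\iota-M$. By Theorem 3.7(iii), the solution exists on $[0,t]$ if and only if (2.7) holds. In that event, (2.8) and (2.9) evaluate (3.13) as

$$\iota'\widetilde P(t)\,\iota=P+Q(I-GR)^{-1}GQ'. \tag{4.2}$$

### 4.4. Recipe

1. Choose the basis, and compute the triple of $(M,2^{-n}t)$.
2. Apply (4.1) $n$ times. If one of the norm tests fails, no initial condition with $\iota'\widetilde M\iota\ge M$ has a solution on $[0,t]$.
3. For each such $\widetilde M$, test (2.7) and evaluate (4.2).

These are exact operator identities. Discretization errors are not analyzed here.

### 4.5. Two illustrative examples

In both examples, $X$ is infinite dimensional and no $M\in\Sigma(X)$ satisfies (1.2).

**Undamped systems.** Let $A$ be skew-adjoint, and let $\sigma$ and $C\ge0$ be compact. This includes undamped wave and plate equations with finitely many distributed actuators and sensors.

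Suppose that $P(0)=M$ and $P(t)-M\ge\varepsilon I$ for some $t,\varepsilon>0$. Let $(x_n)$ be a weakly null sequence of unit vectors. By compactness and dominated convergence, the integral in (2.1) makes a vanishing contribution to $\langle x_n,P(t)x_n\rangle$. Hence

$$\liminf_{n\to\infty}\big[\langle e^{At}x_n,Me^{At}x_n\rangle-\langle x_n,Mx_n\rangle\big]\ge\varepsilon.$$

As $e^{At}$ is unitary, the same holds with $e^{Ajt}x_n$ in place of $x_n$. Summing over $j=0,\dots,i-1$ gives $i\varepsilon\le2\|M\|$ for every $i$, which is impossible.

On the other hand, $M=-cI$ satisfies $\Gamma_M\ge0$. By Proposition 3.4, Theorems 3.2 and 3.3 apply on $X$ with this fixed basis and the kernel (3.3). Furthermore, $(0,\infty)\subset\Omega$, so Theorem 3.7 provides finite kernels on $X$ at every rate $\omega>0$.

**Stable parabolic systems.** Le Merdy [11] constructed an analytic, exponentially stable semigroup on Hilbert space that is compact for $t>0$ and is not similar to a contraction semigroup. Regard its state space as real. No equivalent real Hilbert norm makes the semigroup contractive, since averaging its square over $x$ and $ix$ would produce a complex one. Let $A$ be the generator, and let $\sigma$ and $C$ be arbitrary bounded coefficients.

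Suppose that $M$ satisfies (1.2), and fix a small $t>0$. By (2.1) and dominated convergence, $P(t)$ maps weakly null sequences to null sequences, so it is compact. Approximate it in norm by a self-adjoint finite rank operator $\Phi$ with range in $\operatorname{dom}(A')$, closely enough that $K\doteq\Phi-M\gg0$.

Proposition 3.4 gives $\Gamma_M\ge0$. As $A'\Phi$ is bounded, it follows that $2\langle Ax,Kx\rangle\le\beta\|x\|^2$ on $\operatorname{dom}(A)$ for some $\beta\ge0$. The quadratic form

$$\langle x,Kx\rangle+\beta\int_0^\infty\|e^{As}x\|^2\,ds$$

then defines an equivalent Hilbert norm in which $e^{At}$ is contractive. This is a contradiction.

Since the semigroup is stable, $0\in\Omega$. Theorem 3.7 therefore gives a one-parameter semigroup of finite quadratic kernels, with a fixed basis on a proper dense subspace of $X$.

## 5. Conclusion

A basis formed from a past energy and a future cost yields a max-plus dual space fundamental solution for every well-posed linear system. It represents each bounded self-adjoint initial condition on all of its regular horizons, which for bounded coefficients make up the maximal interval of existence of the mild solution. For bounded coefficients, stabilizability determines the rate at which such a basis must be dilated, and similarity to a quasi-contraction semigroup determines whether it can be defined on the whole state space. These converse statements have not been established here for unbounded control or observation.

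## Appendix A. Proof of Theorem 2.5

The contraction argument of [3, Lemma 2.2, p. 391] and [6, Theorem 2.4] gives a unique local mild solution, on an interval whose length depends only on the coefficients and on a bound for $\|\widetilde M\|$. That argument uses neither invertibility of $A$ nor any sign condition. There is therefore a unique maximal solution $\widetilde P$ on an interval $[0,\tilde\tau)$, and $\|\widetilde P\|$ is unbounded there if $\tilde\tau<\infty$.

Let $t<\tilde\tau$, and put $\Xi(s)\doteq\widetilde P(s)\sigma\sigma'\widetilde P(s)+C$. Every trajectory satisfies

$$\langle\xi(t),\widetilde M\xi(t)\rangle-\langle x,\widetilde P(t)x\rangle=\int_0^t\Big(2\langle\sigma w(s),\widetilde P(t-s)\xi(s)\rangle-\langle\xi(s),\Xi(t-s)\xi(s)\rangle\Big)\,ds. \tag{A.1}$$

To see this, replace $A$ by its Yosida approximation $A_n$ in (2.2) and in the right-hand side of (2.1), keeping $\Xi$ fixed. Denote the results by $\xi_n$ and $P_n$. Then $\dot P_n=A_n'P_n+P_nA_n+\Xi$ in the strong sense, and differentiating $\langle\xi_n(s),P_n(t-s)\xi_n(s)\rangle$ gives (A.1) for these approximations. The semigroups $e^{A_ns}$ and $e^{A_n's}$ are uniformly bounded and converge strongly, uniformly on $[0,t]$. So the identity passes to the limit.

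Adding $2I_t(x;w)$ to (A.1) gives

$$2J_t^{\widetilde M}(x;w)=\langle x,\widetilde P(t)x\rangle-\int_0^t\|w(s)-\sigma'\widetilde P(t-s)\xi(s)\|^2\,ds.$$

For fixed $x$, the map $w\mapsto w-\sigma'\widetilde P(t-\cdot)\xi(\cdot)$ is affine on $U_t$. Its linear part is the identity minus a Volterra operator with bounded kernel, and so is boundedly invertible. Hence $t$ is regular for $\widetilde M$, and $P_t^{\widetilde M}=\widetilde P(t)$.

Conversely, suppose that $H_t^{\widetilde M}\ge\varepsilon I$ with $\varepsilon>0$. As in the proof of Lemma 2.4(ii), $H_s^{\widetilde M}\ge\varepsilon I$ for every $s\in(0,t]$. The quadratic forms $J_s^{\widetilde M}$ are bounded uniformly for $s\le t$, and hence so are the operators $P_s^{\widetilde M}$. If $\tilde\tau\le t$, the first part of the proof would show that $\widetilde P$ is bounded on $[0,\tilde\tau)$, a contradiction. Thus $\tilde\tau>t$. ∎

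## Appendix B. Quadratic functionals

**Lemma B.1.** *Let $U$ and $Z$ be Hilbert spaces, and let $\theta:U\to Z$ be continuous and affine. Let $f(u)\doteq-\frac12\langle u,Hu\rangle+\langle u,h\rangle+\alpha$, where $H\gg0$, $h\in U$, and $\alpha\in\mathbb R$. Define*

$$a(y)\doteq\sup\{f(u):\ \theta(u)=y\}.$$

*Then $-a$ is proper, convex, and lower semicontinuous.*

*Proof.* The functional $a$ is bounded above and is finite on the range of $\theta$. It is concave because $f$ is concave and $\theta$ is affine.

Each set $\{f\ge\beta\}$ is closed, bounded, and convex, and hence weakly compact. The supremum defining $a(y)$ is therefore attained whenever its constraint set is nonempty. It follows that $\{a\ge\beta\}=\theta(\{f\ge\beta\})$ for every $\beta\in\mathbb R$. This set is weakly compact, and hence closed. ∎
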